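# Natural Gradient Paths Solve Sparse Systems of Positive Mixed Volume to Small Backward Error in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On a square system of equations, natural gradient flow moves the residual along a straight line, but singularities can make this line very expensive to follow. We show how to choose the starting point and the lines so that the total cost is polynomial. The input is any system of $n$ Laurent polynomials in $n$ variables with Gaussian rational coefficients, exponents written in binary, and Newton polytopes of positive mixed volume. A Las Vegas algorithm finds a complex point that is an exact root after a relative change of at most $2^{-b}$ in each coefficient. Its expected time is polynomial in $b$ and the input length, for every input. The proof rests on a Poincaré inequality for the Fisher metric of a piecewise linear model, with a constant independent of the metric. It also gives a fully polynomial randomized approximation scheme for the mixed volume of lattice polytopes given by their vertices, and an expected polynomial time algorithm for the colorful Carathéodory problem.

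## 1 Introduction

Amari (1998) showed that natural gradient learning is statistically efficient once it converges to the optimum. He also suggested that the Fisher metric might remove the plateaus met on the way there. A computational form of this suggestion asks whether natural gradient paths can reach a solution of a nonconvex problem in polynomial time, with no good initial guess. We study the case of complex parameters and as many equations as parameters, where these paths are the paths of numerical continuation. A network of arithmetic gates of any depth becomes a sparse polynomial system when one equation is written for each gate. Sparse systems with arbitrary supports are therefore the natural test.

How quickly can one root of such a system be found? For dense Gaussian systems, polynomial average time is known from the solution of Smale's 17th problem (Beltrán and Pardo, 2011; Bürgisser and Cucker, 2011; Lairez, 2017). It extends to random algebraic branching programs (Bürgisser, Cucker and Lairez, 2023). The smoothed bound of Bürgisser and Cucker is polynomial in the inverse size of the perturbation. For sparse systems, the polyhedral homotopy (Huber and Sturmfels, 1995) and symbolic methods (Jeronimo et al., 2009) treat all roots, whose number can be exponential. Malajovich (2019, 2020) bounds the cost of a path by its condition length, and Paouris, Phillipson and Rojas (2019) treat binomial systems. Aldi, Gharibian and Rudolph (2024) raise the worst-case problem already for multihomogeneous systems.

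We give a worst-case randomized algorithm for all supports of positive mixed volume. Its time is polynomial in the number of terms, the lengths of the coefficients, the logarithm of the degree, and the logarithm of the inverse backward error. It also samples a root of a slightly perturbed system almost uniformly, and approximates the mixed volume to any relative accuracy. Exact computation of mixed volumes is #P-hard (Dyer, Gritzmann and Hufnagel, 1998), and the best earlier general guarantee known to us is the factor $e^n$ of Gurvits (2009).

Two ideas are needed. First, a random starting root is produced by a walk in a space of cells, which has no bottleneck in the Fisher metric. Second, the degrees of the equations are scaled until no equation has a large influence on another, and are then restored by repeated doubling. Without scaling, the influence can be exponential, as in the chain $z_{k+1}=z_k^2+c_k$.

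Several ingredients are borrowed. Reading a mixed volume inequality as a spectral gap goes back to Hilbert; see Shenfeld and van Handel (2019, 2022). Learning weights during annealing follows Jerrum, Sinclair and Vigoda (2004), and our walk is a relative of the proximal sampler (Chen et al., 2022). Following a uniformly random root is the idea of Beltrán and Pardo. Product start systems occur in regeneration (Hauenstein, Sommese and Wampler, 2011), and steps governed by the nearest singularity occur in Telen, Van Barel and Verschelde (2020).

Section 2 states the result. Section 3 proves the Poincaré inequality, section 4 turns it into a sampler, and section 5 finds the scaling. Section 6 bounds the cost of a natural gradient path. These parts are assembled in section 7, and section 8 gives two applications.

## 2 Sparse Systems and Mixed Volumes

Let $A_1,\dots,A_n\subset\mathbf Z^n$ be finite, let $N=\sum|A_i|$, and consider

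$$f_i(w)=\sum_{a\in A_i}c_{ia}e^{a\cdot w},\qquad i=1,\dots,n, \tag{2.1}$$

where the $c_{ia}$ are nonzero Gaussian rationals. These are Laurent polynomials in $z=e^w\in(\mathbf C^*)^n$. Roots are counted modulo $2\pi\mathrm i\mathbf Z^n$. We output $w$, since $z$ may be doubly exponentially large.

The mixed volume $V(K_1,\dots,K_n)$ is the coefficient of $t_1\cdots t_n$ in the volume of $\sum t_iK_i$. We write $K[k]$ for $k$ copies of $K$. Put $P_i=\operatorname{conv}A_i$ and $M=V(P_1,\dots,P_n)$. Let $\ell$ be the binary length of the input. The letter $\xi$ always denotes independent variables uniform in the complex unit disc.

**Theorem 1.** Suppose that $M>0$, and let $b\ge1$ and $0<\delta<1$.

(i) A Las Vegas algorithm finds, in expected time polynomial in $\ell$ and $b$, a Gaussian rational vector $w$ such that

$$|f_i(w)|\le2^{-b}\sum_{a\in A_i}|c_{ia}e^{a\cdot w}|,\qquad i=1,\dots,n. \tag{2.2}$$

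(ii) Let $\hat f$ have coefficients $c_{ia}(1+2^{-b}\xi_{ia})$, and let $\hat w$ be uniform among its $M$ roots. An algorithm draws $\hat f$ and a point $w$ that can be coupled with $\hat w$ so that their distance is at most $2^{-b}$ with probability at least $1-\delta$. Its time is polynomial in $\ell,b,1/\delta$.

(iii) In time polynomial in $\ell$ and $1/\delta$, one can estimate $M$ within a factor $1\pm\delta$ with probability at least $1-\delta$.

Inequality (2.2) says that $w$ is an exact root after a relative change of at most $2^{-b}$ in each coefficient. If $M=0$, no system with these supports has an isolated root. We may assume $m=N-2n\ge2$, by appending the equation $1+z+z^2+z^3=0$ in a new variable.

We use the following facts from convexity (Schneider, 2014, chapters 5 and 7).

- Mixed volumes are multilinear, monotone, continuous and translation invariant.
- If $k$ of the bodies lie in a $k$-dimensional subspace, the mixed volume is their mixed volume there times that of the projections of the others on the orthogonal complement.
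- We have $V(K,\mathcal C)=\int h_K\,dS(\mathcal C)$. Here $h_K$ is the support function, and $S(\mathcal C)$ is the multilinear coefficient of the surface area measure of a Minkowski combination of the bodies in $\mathcal C$.
- The Alexandrov–Fenchel inequality holds:

$$V(K,K',\mathcal C)^2\ge V(K,K,\mathcal C)\,V(K',K',\mathcal C). \tag{2.3}$$

It implies that $V((K+tK')[k],\mathcal C)^{1/k}$ is concave in $t\ge0$. Applying (2.3) to $K$ and $K'+tK''$ and optimizing $t$ gives Fenchel's inequality

$$V(K,K,\mathcal C)\,V(K',K'',\mathcal C)\le2\,V(K,K',\mathcal C)\,V(K,K'',\mathcal C). \tag{2.4}$$

Let $M_{ij}$ be the mixed volume obtained from $M$ by replacing $P_j$ with $P_i$, and put $r_{ij}=M_{ij}/M$. Thus $r_{ii}=1$. We call the polytopes *$Q$-balanced* if all $r_{ij}\le Q$. Scaling $P_i$ to $\lambda_iP_i$ multiplies $r_{ij}$ by $\lambda_i/\lambda_j$.

We also use two algebraic facts. A system with supports in the $P_i$ has at most $M$ isolated roots, and a generic one with supports $A_i$ has exactly $M$ roots, all simple (Bernstein, 1975). For generic coefficients, the equations $f_i=0$, $i\ne j$, meet transversally in a smooth curve $C\subset(\mathbf C^*)^n$, whose Euler characteristic is (Khovanskii, 1978)

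$$\chi(C)=-\sum_{i\ne j}M_{ij}. \tag{2.5}$$

Time is counted in bit operations, and random reals are generated digit by digit. The walk in section 4 is described with real numbers. Outside an event of exponentially small probability, each of its polynomially many operations has Lipschitz constant $2^{\rm poly}$, and no comparison is closer than $2^{-\rm poly}$. Polynomially many digits therefore reproduce it. Every routine is stopped when it exceeds its time bound.

## 3 The Fisher Metric Has No Bottleneck in the Space of Cells

Index the coordinates of $\mathbf R^N$ by pairs $(i,a)$, in $n$ blocks, and put

$$X=\{x\in\mathbf R^N:\ x\ge0,\ \text{each block has at least two zeros}\}.$$

The coordinate $x_{ia}$ will measure, on a logarithmic scale, how far a term of $f_i$ lies below the largest term. The space $X$ is a union of $m$-dimensional orthants $\sigma$, called *cells*. A cell selects two zero coordinates $a_i,b_i$ in each block. Its other coordinates are called *free*.

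Let $E$ be the subspace of $\mathbf R^N$ in which each block sums to zero, and let $B$ be its unit ball. Let $G$ be a positive semidefinite matrix with range $E$. If $G^{1/2}x$ is observed in standard Gaussian noise, the Fisher matrix on $\sigma$ is the principal submatrix $G_\sigma$ on the free coordinates. Define

$$\psi(x)=\det G_\sigma\;e^{-x^TGx/2}\quad(x\in\sigma),\qquad Z(G)=\int_X\psi\,dx,\qquad \mu=\psi\,dx/Z(G). \tag{3.1}$$

Let $\Delta_i$ be the orthogonal projection on $E$ of the simplex with vertices $-e_{ia}$, $a\in A_i$.

**Theorem 2.** Let $m\ge2$. Every bounded $C^1$ function $F$ on $\mathbf R^N$ with bounded gradient satisfies

$$\operatorname{Var}_\mu F\le2\,\mathbf E_\mu[\nabla F^TG_\sigma^{-1}\nabla F], \tag{3.2}$$

where the gradient is taken in the free coordinates. Moreover,

$$Z(G)=c\,V(\Delta_1,\dots,\Delta_n,(G^{1/2}B)[m]), \tag{3.3}$$

where $c>0$ depends only on the block sizes.

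The quantity in brackets in (3.2) is the squared length of the natural gradient.

**Proof.** Put $T=G^{1/2}$, which is invertible on $E$. The polytope $R_t=\sum t_iT^{-1}\Delta_i$ is affinely a product of simplices. The volume of a face is proportional to $t_1\cdots t_n$ exactly when the face is a sum of $n$ edges. These faces correspond to the cells, and the normal cone of the face for $\sigma$ is $T\sigma$.

Its edges at $t_i=1$ are $T^{-1}(e_{ia_i}-e_{ib_i})$. The orthogonal complement in $E$ of the vectors $e_{ia_i}-e_{ib_i}$ is the projection of the span of $\sigma$. By Jacobi's identity for complementary minors, the face has volume

$$\omega_\sigma=c_1\sqrt{\det G_\sigma}\,/\det T, \tag{3.4}$$

where $c_1$ depends only on the block sizes.

Let $K$ be a smooth body of positive curvature with support function $h$. For a face $\Phi$ of $R_t$, the part of the boundary of $K+R_t$ with normals interior to the normal cone of $\Phi$ is parametrized by $p+\nabla h(\theta)$. Here $p\in\Phi$, and $\theta$ is a unit vector of that cone. The differential is block triangular. Hence this part contributes $\operatorname{vol}(\Phi)\det(\nabla^2h+hI)\,d\theta$ to the area measure, where $\nabla^2$ is the spherical Hessian within the cone. Taking the coefficient of $t_1\cdots t_n$, we obtain

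$$S(T^{-1}\Delta_1,\dots,T^{-1}\Delta_n,K[m-1])=(m-1)!\sum_\sigma\omega_\sigma\det(\nabla^2h+hI)\,d\theta|_{T\sigma}. \tag{3.5}$$

Let $\nu$ be the probability measure proportional to $\sum\omega_\sigma\,d\theta|_{T\sigma}$. In the variable $y=Tx$, the measure $\psi\,dx$ is $\sqrt{\det G_\sigma}\,e^{-|y|^2/2}dy$. Thus (3.4) and (3.5) with $K=B$ give (3.3). They also show that, under $\mu$, we have $y=r\theta$ with independent $r\sim\chi_m$ and $\theta\sim\nu$.

Put $\mathcal C=(T^{-1}\Delta_1,\dots,T^{-1}\Delta_n,B[m-2])$. Replacing $K$ by $B+sK$ in (3.5) and taking the term linear in $s$ gives

$$S(K,\mathcal C)=V(B,B,\mathcal C)\Big(h+\frac{\mathcal Lh}{m-1}\Big)\nu,$$

where $\mathcal L$ is the spherical Laplacian in each cell.

Green's formula for $\nu$ has no boundary term. Indeed, a wall has three zero coordinates $a,a',a''$ in one block $i$, and three cells meet there. Their inward unit normals, weighted by $\omega_\sigma$, are a common multiple of the components of $Te_{ia},Te_{ia'},Te_{ia''}$ orthogonal to the wall. These sum to zero, because $T$ annihilates the indicator of the block and the other coordinates of the block are free on the wall.

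Now take $h=1+su$, with $u$ smooth on the unit sphere of $E$ and $s$ small. This is the support function of an admissible $K$. Inequality (2.3) for $K$ and $B$ becomes

$$(1+s\,\mathbf E_\nu u)^2\ge1+2s\,\mathbf E_\nu u+s^2\,\mathbf E_\nu\Big[u^2-\frac{|\nabla u|^2}{m-1}\Big].$$

Therefore $\operatorname{Var}_\nu u\le\mathbf E_\nu|\nabla u|^2/(m-1)$.

The law $\chi_m$ is 1-strongly log-concave, so its Poincaré constant is at most 1. For a smooth function $F$ of $y$, let $\nabla_\perp F$ be the nonradial part of its gradient in the cell. Then

$$\operatorname{Var}F=\mathbf E_\theta\operatorname{Var}_rF+\operatorname{Var}_\theta\mathbf E_rF\le\mathbf E(\partial_rF)^2+\frac{\mathbf Er^2}{m-1}\mathbf E|\nabla_\perp F|^2 .$$

Since $\mathbf Er^2=m\le2(m-1)$, this is (3.2) for smooth functions of $y$.

Finally, $x$ is recovered from $T^{-1}y$ by subtracting the minimum in each block. Replace that minimum by $-\beta^{-1}\log\sum_ae^{-\beta x_{ia}}$, mollify $F$, and let $\beta\to\infty$. Values and derivatives along each open cell converge boundedly. This proves (3.2) in general. ∎

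## 4 Volume of the Space and Random Cells

In this section the $A_i$ may be lists of rational points, with $M>0$ and $m\ge2$. Let $A$ be the $N\times2n$ matrix with rows $(a,e_i)$, and let $L$ be its range, which has dimension $2n$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on $L^\perp$ and $L\cap E$. We use the damped metric

$$G_\varepsilon=\Pi+\varepsilon^2\Pi',\qquad 0\le\varepsilon\le1,$$

and write $\psi_\varepsilon,Z_\varepsilon,\mu_\varepsilon$ for the objects in (3.1), including the case $\varepsilon=0$.

Put $v_\sigma=|\det(a_1-b_1,\dots,a_n-b_n)|$. The mixed cell formula (Huber and Sturmfels, 1995) states that, for almost every lifting $g\in L^\perp$,

$$\sum_{\sigma:\ g\in\Pi\sigma}v_\sigma=M. \tag{4.1}$$

Complementary minors give $\det\Pi_\sigma=v_\sigma^2/\det(A^TA)$. Changing variables to $g=\Pi x$, we find

$$Z_0=(2\pi)^{m/2}M/\sqrt{\det(A^TA)}. \tag{4.2}$$

Under $\mu_0$, the vector $g$ is standard Gaussian in $L^\perp$. Given $g$, a cell in (4.1) has probability $v_\sigma/M$.

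**Theorem 3.** Suppose that the polytopes are $Q$-balanced, for a given $Q$. In time polynomial in the input length, $Q$ and $1/\delta$, one can sample $\mu_0$ within total variation $\delta$. In the same time one can estimate $M$ within a factor $1\pm\delta$, with probability at least $1-\delta$.

**Proof.** We divide the proof into three parts.

**A. A small damping has a small effect**

A cell contributes to $Z_\varepsilon$ a constant times $\sqrt{\det(G_\varepsilon)_\sigma}$ times its solid angle. Hence $Z_\varepsilon\to Z_0$, and (3.3) holds also at $\varepsilon=0$. It shows that $Z_\varepsilon$ is nondecreasing.

Let $B_0$ and $B'$ be the unit balls of $L^\perp$ and $L\cap E$, and put $P_i'=\Pi'\Delta_i$. The map $A^T$ identifies the $P_i'$ with translates of the $-P_i$, so they have the same ratios $r_{ij}$. Each $\Delta_i$ has circumradius at most 1 and inradius at least $1/N$ in its own span. Therefore

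$$\Delta_i\subset P_i'+B_0,\qquad B'\subset N\sum_iP_i',\qquad G_\varepsilon^{1/2}B\subset B_0+\varepsilon B'.$$

Write $\Delta=(\Delta_1,\dots,\Delta_n)$. Substitute the first inclusion in $V(\Delta,P_i',B_0[m-1])$ and expand. Only terms with exactly one additional $B_0$ survive, so

$$V(\Delta,P_i',B_0[m-1])\le\sum_jr_{ij}\,V(\Delta,B_0[m]).$$

It follows that $V(\Delta,B',B_0[m-1])\le N^3Q\,V(\Delta,B_0[m])$. The concavity stated after (2.3) now yields

$$Z_0\le Z_\varepsilon\le(1+\varepsilon N^3Q)^mZ_0. \tag{4.3}$$

Next we bound $x$ under $\mu_0$. Fix a generic $g$, and let $\tilde P_i\subset\mathbf R^{n+1}$ be the convex hull of the points $\tilde a=(a,-g_{ia})$. A point $x\in\sigma$ over $g$ has the form

$$x_{ia}=g_{ia}-a\cdot u-y_i=h_{\tilde P_i-\tilde a}(u,1). \tag{4.4}$$

In the integral formula for $V(\tilde P_i-\tilde a,\tilde P_1,\dots,\tilde P_n)$, the normal in direction $(u,1)$ contributes $v_\sigma x_{ia}$. Every other contribution is nonnegative. Each $\tilde P_j$ lies in the sum of $P_j$ and a vertical segment of length $2|g|_\infty$. Hence

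$$\sum_\sigma v_\sigma x_{ia}\le2|g|_\infty\Big(M+\sum_jM_{ij}\Big),$$

and so $\mathbf E_{\mu_0}|x|\le2N^3Q$. Since $\psi_\varepsilon\ge\psi_0e^{-\varepsilon^2|x|^2/2}\ge\psi_0(1-\varepsilon|x|)$, (4.3) gives

$$\|\mu_\varepsilon-\mu_0\|_{TV}=O(\varepsilon N^4Q). \tag{4.5}$$

It remains to sample $\mu_\varepsilon$ and estimate $Z_\varepsilon$ for inverse polynomial $\varepsilon$.

**B. A random walk**

Fix $\varepsilon>0$ and omit it from the notation. The eigenvalues of every $G_\sigma$ lie in $[\kappa,1]$, where $\kappa=\varepsilon^2/N$. The variable $|x|_G^2=x^TGx$ has law $\chi_m^2$. For $R\ge1$ and any $k$ specified coordinates,

$$\mu\{|x|_G\le R,\ \text{these coordinates are free and at most }s\}\le(e^2Rs)^k. \tag{4.6}$$

To see this, shift these coordinates within their cell by multiples of $s$ not exceeding $1/R$. This produces at least $(Rs)^{-k}$ disjoint copies of the event, and lowers the density by a factor of at most $e^{2k}$.

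Let $\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. This density has Fisher information 10. For a small $\tau$ put

$$k(x,y)=\prod_{i,a}\tau^{-1}\varphi\big((y_{ia}-x_{ia})/\tau\big).$$

One step from $x$ is as follows.

1. Draw $y\in\mathbf R^N$ with density $k(x,\cdot)$.
2. Draw $x'\in X$ with density proportional to $k(\cdot,y)$.
3. Move to $x'$ with probability $\frac12\min\{1,\psi(x')/\psi(x)\}$.

The second draw is easy. Blocks are independent, the weight of each zero pair is a product of one-dimensional factors, and the free coordinates are then independent. The proposal is symmetric, so the walk is lazy and reversible for $\mu$.

Let $x\sim\mu$, let $u(y)$ be bounded, and put $F(x)=\mathbf E[u\mid x]$. The Cramér–Rao inequality gives $|\nabla F|^2\le10\tau^{-2}\operatorname{Var}(u\mid x)$. By Theorem 2,

$$\operatorname{Var}u=\operatorname{Var}F+\mathbf E\operatorname{Var}(u\mid x)\le\gamma^{-1}\mathbf E\operatorname{Var}(u\mid x),\qquad\gamma=\kappa\tau^2/21.$$

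Thus conditional expectation given $x$ has squared norm at most $1-\gamma$ on centered functions of $y$. Its adjoint has the same norm. For every measurable $S\subset X$, therefore,

$$\mathbf E\operatorname{Var}(1_S\mid y)\ge\gamma\,\mu(S)\mu(S^c). \tag{4.7}$$

Call $x$ *good* if $|x|_G\le\tau^{-1/6}$ and at most two free coordinates are below $2\tau$. When $\tau$ is below a fixed inverse power of $N$, (4.6) bounds the probability that $x$ is not good by a number $\beta=O(N^3\tau^{5/2})$.

Suppose that $y$ comes from a good $x$. Every cell on which $k(\cdot,y)$ does not vanish shares a face of codimension at most two with the cell of $x$. By Schur complements, the two determinants differ by a factor of at most $\kappa^{-2}$. The exponent in $\psi$ changes by at most 1. Hence $\psi$ varies by a factor of at most $\Gamma=e^2\kappa^{-4}$ on the support of $k(\cdot,y)$. For such $y$, and for $x_1,x_2$ in this support,

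$$\frac{\psi(x_1)\psi(x_2)}{\int_X\psi\,k(\cdot,y)}\le\Gamma\,\frac{\min\{\psi(x_1),\psi(x_2)\}}{\int_Xk(\cdot,y)} .$$

Multiply by $k(x_1,y)k(x_2,y)/Z$ and integrate over $x_1\in S$, $x_2\notin S$ and these $y$. By (4.7), the stationary flow out of $S$ is at least $(\gamma\mu(S)\mu(S^c)-\beta)/(2\Gamma)$. It is therefore at least $\Phi\mu(S)$ whenever $s\le\mu(S)\le1/2$, where

$$\Phi=\gamma/(8\Gamma),\qquad s=4\beta/\gamma=O(N^3\tau^{1/2}/\kappa).$$

Lovász and Simonovits (1993) proved the following for a lazy reversible walk with this flow bound and atomless $\mu$. If the initial density relative to $\mu$ is at most $H$, the total variation error after $t$ steps is at most $Hs+H(1-\Phi^2/2)^t$. An inverse polynomial $\tau$ thus gives any inverse polynomial error in polynomial time, when $H$ is bounded.

**C. Annealing**

At $\varepsilon=1$ the blocks are independent and the zero pairs are uniform. The free coordinates of a block are the differences $\zeta_a-\zeta_0$, conditioned to be positive. Here the $\zeta_a\sim N(0,1)$ and $\zeta_0\sim N(0,1/2)$ are independent. The condition has inverse polynomial probability, as one sees by comparing all variables with $-\sqrt{2\log N}$. Rejection therefore samples $\mu_1$, and its acceptance rates give an estimate of $Z_1$.

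Decrease $\varepsilon$ in stages, with $\varepsilon'=\varepsilon/(1+1/(2N))$. Then $\psi_\varepsilon\le e\,\psi_{\varepsilon'}$ and $Z_\varepsilon\ge Z_{\varepsilon'}$. Hence $\mu_\varepsilon\le e\,\mu_{\varepsilon'}$, and part B carries a sample from one stage to the next. The errors add over the stages.

Also, $Z_\varepsilon/Z_{\varepsilon'}\ge1$ is the mean under $\mu_{\varepsilon'}$ of the variable $\psi_\varepsilon/\psi_{\varepsilon'}\in[0,e]$. Sample means estimate all these ratios. Stop at $\varepsilon$ of order $\delta/(N^4Q)$, and use (4.2), (4.3) and (4.5). ∎

## 5 Adaptive Scaling Constants

The assumption of balance can be met by learning one scale for each equation.

**Theorem 4.** Suppose that $M>0$. In time polynomial in $\ell$ and $1/\delta$, one finds powers of two $\lambda_i$ such that the polytopes $\lambda_iP_i$ are 32-balanced, with probability at least $1-\delta$.

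**Proof.** Translate so that $0\in A_i$. For distinct $i,j,k$, apply (2.4) with $K=P_j$, $K'=P_i$, $K''=P_k$, where $\mathcal C$ consists of all the polytopes except $P_j$ and $P_k$. This gives

$$r_{ij}r_{jk}\le2r_{ik}. \tag{5.1}$$

It holds also for $k=i$, by (2.3).

We first show how to rescale a 50-balanced tuple to a 16-balanced one. For $i\ne j$, replace $P_j$ by $\operatorname{conv}(P_j\cup50P_i)\subset P_j+50P_i$. The new mixed volume $M^+$ satisfies

$$\max\{1,50r_{ij}\}\le M^+/M\le1+50r_{ij}. \tag{5.2}$$

The new tuple is balanced with an absolute constant. To check this, apply (2.4) in two slots $j,l$ with $K=P_j+P_l$. Since $V(K,K,\mathcal C)\ge2M$, replacing $P_j,P_l$ by any two members of the original tuple gives a mixed volume of at most $4\cdot50^2M$. A single replacement in the new tuple is bounded by a sum of such terms with total coefficient at most $51^2$.

Theorem 3 therefore estimates both $M$ and $M^+$. By (5.2), we obtain powers of two $R_{ij}$ with

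$$r^*_{ij}\le R_{ij}\le8r^*_{ij},\qquad r^*_{ij}=\max\{r_{ij},1/50\}.$$

The product of the $r^*_{ij}$ around a simple cycle of length $k$ is at most $2^k$. If $r^*=r$ on the whole cycle, this follows from (5.1). Otherwise, each maximal run of $p$ edges with $r^*=r$ has product at most $50\cdot2^p$, and is followed by an edge of value $1/50$.

Thus the integer weights $\log_2(16/R_{ij})$ have no negative cycle. Shortest paths give integers $k_i=O(n)$ with $R_{ij}2^{k_i-k_j}\le16$. The scales $2^{k_i}$ are as required.

Now put $P_i(\theta)=\operatorname{conv}(A_i\cup\{\pm\theta e_1,\dots,\pm\theta e_n\})$. For a suitable $\theta=2^{\rm poly}$ these polytopes coincide, so they are 1-balanced. Dividing $\theta$ by $1+1/n$ shrinks each polytope by at most that factor, and changes every $r_{ij}$ by a factor of at most $e$. Since $16e<50$, we may alternate this step with rescaling.

After polynomially many steps, $\theta$ is so small that the mixed volume of the $P_i(\theta)$ is at most $M+1\le2M$. The numerators $M_{ij}$ only decrease when we pass to the $P_i$. Hence the final scales make the $P_i$ 32-balanced. ∎

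Theorems 3 and 4 prove Theorem 1(iii).

## 6 Natural Gradient on the Curve of the Other Equations

We change one equation at a time. Fix $j$ and consider

$$f_i=0\quad(i\ne j),\qquad(1-t)p+tq=0. \tag{6.1}$$

On the curve $C$ of the unchanged equations, $t=p/(p-q)$ is a function. Regard it as an output observed in Gaussian noise. Its Fisher metric is $|dt|^2$, and the natural gradient flow of $|t-t'|^2/2$ moves $t$ straight toward $t'$. We use two such flows, from $0$ to $t_*$ and from $t_*$ to $1$. The point $t_*$ is independent and uniform on the segment from $1/2$ to $1/2+\mathrm i$.

In this section $\ell$ bounds the binary length of all supports, and $N\le\ell$ counts all monomials in (6.1). Call a random polynomial *diffuse* if its coefficients are independent, with moduli and densities at most $e^\ell$.

**Theorem 5.** Suppose that $M>0$, and that $r_{ij}\le Q$ for this $j$ and all $i$. Let the $f_i$ and $q$ be independent and diffuse, with Newton polytopes $P_i$ and $P_j$. Let $p$ be independent of them, and either diffuse with polytope $P_j$, or a product of two independent diffuse polynomials with polytope $P_j/2$.

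Almost surely, the path defines a bijection between the $M$ roots at $t=0$ and the $M$ roots at $t=1$. Given access to the digits of a uniformly random initial root, its image is computed to $b$ digits with probability at least $1-\delta$. The time is polynomial in $\ell,Q,b,1/\delta$.

**Proof.** Almost surely, $C$ satisfies (2.5), the polynomials $p,q$ have no common zero on $C$, and both end systems have $M$ simple roots. Discard the components of $C$ on which $t$ is constant. They contain no initial or final root, and their Euler characteristics are nonpositive.

On the smooth completion of the remaining curve, $t$ has degree exactly $M$, by Bernstein's bound. The path almost surely avoids its branch values and the images of the punctures. This gives the bijection.

**A. There are few obstacles per root**

A *ratio* is a function $z^{a-a'}$ with $a,a'$ in the same equation. An *obstacle* is a puncture, a ramification point of $t$, or a point where a ratio that is nonconstant on its component equals 1.

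By Bernstein's bound, a ratio from equation $i$ has degree at most $M_{ij}\le QM$ on $C$. The differences $a-a'$ span $\mathbf R^n$, so every puncture is a zero of some ratio. Let $e_o$ be the local degree of $t$ at $o$. The Riemann–Hurwitz formula and (2.5) give $\sum_o(e_o-1)\le2M+nQM$. Consequently

$$\sum_{\text{obstacles }o}e_o=O(N^2QM). \tag{6.2}$$

For a root over $t_0$, let $\rho\le1$ be the largest radius of an open disc about $t_0$ on which it continues holomorphically without meeting an obstacle. If $\rho<1$, some radius of this disc lifts to a path ending at an obstacle $o$. The segment from $t(o)$ to $t_0$ has at most $e_o$ lifts that start at $o$ and meet no other obstacle. For $r>0$ it follows that

$$\sum_{\text{roots over }t_0}\frac1{\max\{\rho,r\}}\le M+\sum_o\frac{e_o}{\max\{|t_0-t(o)|,r\}}. \tag{6.3}$$

Let $a_i^*$ be an exponent maximizing $|e^{a\cdot w}|$ in equation $i$ at the root, up to a factor 2. By Schottky's theorem, a holomorphic function on a disc that omits $0$ and $1$, and has modulus at most 2 at the center, is bounded by an absolute constant on the half disc. Thus, for an absolute $C_0\ge2$,

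$$\operatorname{Re}(a-a_i^*)\cdot w(t)\le C_0\qquad\text{when }|t-t_0|\le\rho/2. \tag{6.4}$$

**B. Polynomially many digits suffice**

Write $F$ for the system (6.1). Put $m_i(w)=\max_a|e^{a\cdot w}|$ over the exponents of equation $i$, and at a root define

$$J(w)=|\det\partial F/\partial w|\Big/\prod_im_i(w).$$

Suppose that $J\ge e^{-\Lambda}$ at a root $w$ over $t_0$, where $\Lambda$ is at least a large multiple of $\ell^2$. Put $r=e^{-C_1\Lambda}$, with $C_1$ a large constant. Within distance $r$ of $w$, the normalized equations $e^{-a_i^*\cdot w}F_i$ have first and second derivatives at most $e^\Lambda$. Their inverse Jacobian at the root is at most $e^{2\Lambda}$. The contraction principle gives two statements.

(a) If $|w'-w|\le r$, then $|w'-w|\le r^{-1}\max_i|F_i(w')|/m_i(w')$, and Newton's method for the normalized equations converges from $w'$ to $w$.

(b) For $|t-t_0|\le r^2$, the root continues holomorphically within distance $r$ of $w$, with $J\ge e^{-\Lambda}/2$.

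We also have $|\operatorname{Re}w|\le e^\Lambda$. Indeed, expand the normalized determinant multilinearly. Some term, with linearly independent integer vectors $a_i-a_i^*$, has modulus at least $e^{-\Lambda-O(\ell^2)}$. Each $(a_i-a_i^*)\cdot\operatorname{Re}w$ is then $O(\Lambda)$, and Cramer's rule applies.

For fixed $0<|t|\le2$ we claim that

$$\Pr\{\text{some root has }J\le\eta\}\le\eta\,e^{O(\ell^2)}/|t|^2. \tag{6.5}$$

Divide the space of $w$, with imaginary parts in $[0,2\pi)$, into at most $N^n$ regions according to the exactly dominant vertices $a_i^*$. In one region, condition on $p$ and on all coefficients of the $f_i$ and $q$ except those at these vertices. The vector $c^*$ of vertex coefficients of $F$ has density at most $e^{n\ell}/|t|^2$.

The equations read $c^*=\Psi(w)$, where $\Psi_i=-\sum_{a\ne a_i^*}c_{ia}e^{(a-a_i^*)\cdot w}$, and $J=|\det\Psi'|$. By the area formula, the image of $\{J\le\eta\}$ has volume at most $\eta\int|\det\Psi'|$. In the multilinear expansion of this determinant, each term satisfies

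$$\int|\det(a_i-a_i^*)_i|\prod_i|e^{(a_i-a_i^*)\cdot w}|\,dw\le(2\pi)^n,$$

because all the real exponents are nonpositive in the region. This proves (6.5).

The same argument applies at $t=0$ when $p$ is diffuse, without the factor $|t|^{-2}$. When $p$ is a product, apply it to each factor. At any of the $e^{O(\ell^2)}$ roots belonging to one factor, the other factor, divided by its largest monomial, is below $\eta$ in modulus with probability at most $\pi e^\ell\eta^2$.

We now choose three polynomially bounded constants in turn. Each choice excludes an event of probability at most $\delta/4$.

1. Choose $\Lambda_1$ so that $J\ge e^{-\Lambda_1}$ at both ends. By (b), all $M$ roots have $J\ge e^{-\Lambda_1}/2$ within a distance $2r_1=e^{-O(\Lambda_1)}$ of $0$ and of $1$.
2. A point at distance at least $r_1$ from both ends lies within $r_2$ of the path with probability $O(r_2/r_1)$. By (6.2), we can choose $r_2=e^{-\Lambda_2}<r_1$ so that $\rho\ge r_2$ for all roots on the rest of the path.
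3. Cover this remaining part by a grid of spacing $r_2/4$. By (6.5), we can choose $\Lambda_3$ so that $J\ge e^{-\Lambda_3}$ for all roots over the grid.

On a disc of radius $r_2/2$ about a grid point, the normalized determinant is holomorphic. It has no zero, since $t$ is unramified there, and it is at most $e^{O(\ell^2)}$ by (6.4). Harnack's inequality for the logarithm of its modulus gives $J\ge e^{-O(\Lambda_3+\ell^2)}$ on the half disc. Thus $J\ge e^{-\Lambda}$ on all $M$ paths, for a polynomially bounded $\Lambda$. We work on this event, with the corresponding $r$.

**C. Long steps**

At the current point $t_0$, compute the Taylor polynomial $W(s)$ of the branch $w(t_0+s)$, of degree $K=C_2\Lambda$ with $C_2$ large. For $R=1,\frac12,\frac14,\dots$, test whether

$$\operatorname{Re}(a-a_i^*)\cdot W(s)\le C_0+2\qquad\text{for all }i,a\text{ and }|s|=R. \tag{6.6}$$

The test must accept when the left side is at most $C_0+1$, and reject when (6.6) fails. This is a univariate polynomial inequality, which Sturm sequences decide in polynomial time. Take the first accepted $R$. Advance $t$ by $R/2$, or to the end of the segment, and refine $W$ there by Newton's method.

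The step is correct. By (6.6) and the maximum principle, the normalized residual of $W(s)$ is at most $e^\Lambda$ on $|s|\le R$. It vanishes to order $K+1$ at $s=0$. By Schwarz's lemma it is at most $2^{-K}e^\Lambda$ on $|s|\le R/2$. As long as $W$ is within $r$ of the true path, (a) shows that it is within $r/2$. By continuity it stays there throughout the step.

The step is also long. Put $\hat\rho=\max\{\rho,r^2\}$, and let $R\le\hat\rho/4$. By (6.4) or (b), the true branch satisfies the bound in (6.4) on $|s|\le2R$. Carathéodory's coefficient inequality bounds the $k$th Taylor coefficient of $(a-a_i^*)\cdot w$ by $e^{3\Lambda}(2R)^{-k}$. The truncation error on $|s|=R$ is thus less than 1, and the test accepts. Hence every step, except the last on each segment, has length at least $\hat\rho/16$.

The function $\hat\rho$ is 1-Lipschitz along a lifted path. The number of steps is therefore at most $2+17\int|dt|/\hat\rho$. Integrating (6.3) and using (6.2), we find that its average over the $M$ paths is

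$$O(N^2Q\log(1/r))=O(N^2Q\Lambda).$$

Markov's inequality bounds it for a uniform root, except with probability $\delta/4$.

The Taylor coefficients are found recursively, by polynomially many operations on numbers bounded by $e^{O(K\Lambda)}$. Polynomial precision suffices for this. Newton's method supplies the current root to that precision, so errors do not accumulate between steps. ∎

## 7 Doubling the Degrees Gives a Polynomial Time Algorithm

We now prove Theorem 1(i) and (ii). Apply Theorem 4, normalize so that $\min\lambda_i=1$, and put $d=\max\lambda_i$. Then $\log d$ is polynomially bounded. Each of the polynomially many calls below receives a suitably small share of $\delta$.

**A. The first root**

Work with the balanced supports $\lambda_iA_i$. In this part, $M$ and $\ell$ refer to them. Draw $x$ from $\mu_0$ by Theorem 3, let $\sigma$ be its cell, and put $g=\Pi x$. By (4.5) and (4.6), we may assume that $|g|$ is polynomially bounded and that all free coordinates exceed an inverse polynomial $s\le1$.

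Choose a polynomially bounded $H$ such that $Hs$ is a large multiple of $\ell^2$. Take the system with coefficients

$$e^{-Hg_{ia}}(1+e^{-H}\xi_{ia}).$$

Given $g$, its equations are independent and diffuse, with a polynomially larger parameter.

Keep only the two terms selected by $\sigma$ in each equation. This binomial system has $v_\sigma$ roots, and the Hermite normal form lets us choose one uniformly. With $u$ as in (4.4), each of them satisfies $|\operatorname{Re}w-Hu|\le e^{O(\ell^2)-H}$. At such a root, every discarded term is at most $2e^{-Hs}$ times a retained term.

The normalized binomial Jacobian has determinant of modulus $v_\sigma\ge1$. The contraction principle therefore gives a unique nearby root of the full system, and Newton's method computes it.

Different choices give different roots. The two dominant terms of each equation identify $\sigma$, and the roots of one binomial system are $e^{-O(\ell^2)}$ apart. Each choice has probability $(v_\sigma/M)/v_\sigma=1/M$. Up to the excluded events, we thus hold a uniform root.

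**B. Doubling**

Call $\sum_{a\in A_i}\xi_{ia}e^{d_ia\cdot w}$ a *standard* equation of scale $d_i$. First use Theorem 5, once for each $i$, to replace the initial equations by independent standard ones of scale $\lambda_i$. A bijection preserves the uniform law of the root.

Then perform rounds $k=0,1,\dots,\log_2d$. At the start of round $k$, equation $i$ has scale $\min\{2^k\lambda_i,d\}$. The round has two parts.

1. For each $j$ with $2^k\lambda_j=d$, use Theorem 5 to replace equation $j$ by $\hat f_j(dw)$. This equation is never changed again.
2. For each $j$ with $2^k\lambda_j<d$, multiply equation $j$ by an independent standard equation of the same scale. Use Theorem 5 to replace this product by a new standard equation of twice that scale.

In the second part, our root is uniform among the roots belonging to the first factor. The two factors are exchangeable and independent of the other equations. Given only their product and the other equations, the root is therefore uniform among all roots of the product system. The continuation depends only on the product, so Theorem 5 applies and uniformity is preserved.

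It remains to check the ratios. Write the scales during a call as $d_i=2^{k_i}\lambda_i$. The moving equation has $k_j=k$ in the first part and $k_j=k+1$ in the second. In both cases $k_j\ge k_i$ for every $i$. The ratios needed in Theorem 5 are therefore at most

$$32\cdot2^{k_i-k_j}\le32.$$

At the end we have a uniform root $w$ of $\hat f(dw)=0$, to any required polynomial number of digits. Each root of $\hat f$ has exactly $d^n$ preimages, so $dw$ is a uniform root of $\hat f$. This proves (ii).

For (i), use perturbations of size $2^{-b-2}$, take $\delta=1/2$, and compute enough digits that (2.2) holds with a factor 2 to spare. The inequality can be checked with this margin after dividing each equation by a nearly largest term. Repeat until the check succeeds. ∎

**Remark.** Suppose that $f$ itself has $M$ roots, all with $J\ge e^{-\Lambda}$. If $b$ is a large multiple of $\Lambda+\ell^2$, each of them has exactly one nearby root of $\hat f$. Newton's method then gives an almost uniform root of the unperturbed system, in time polynomial also in $\Lambda$.

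## 8 Networks and Colorful Choices

**A. Rational networks of any depth**

Consider a straight-line program with Gaussian rational constants and gates $\alpha u+\beta v$, $uv$ and $u/v$. Suppose that it computes $n$ outputs from $n$ complex weights. An example is a network applied to $n$ training inputs.

**Theorem 6.** Suppose that no gate is identically zero, and that the Jacobian of the outputs, equivalently the Fisher matrix, is nonsingular somewhere. Let nonzero Gaussian rational targets be given. In expected time polynomial in the input length and $b$, one finds logarithms of complex weights and gate values with the following property. Every gate equation and every target equation holds after a relative change of at most $2^{-b}$ in each of its terms.

**Proof.** Take the weights and gate values as unknowns. The gates and targets give a square system of binomials and trinomials. At generic weights all values are nonzero and the Jacobian of this system is nonsingular. Hence a system with the same supports has an isolated root, and $M>0$. Apply Theorem 1(i). ∎

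This is a backward error statement. When gates cancel strongly, exact evaluation at the returned weights need not reproduce the targets.

**B. The colorful Carathéodory problem**

If each of $d+1$ finite sets in $\mathbf R^d$ has the origin in its convex hull, one can choose a point from each set so that the chosen points have the same property (Bárány, 1982). Bárány and Onn (1997) studied the complexity of finding the choice. Meunier et al. (2017) placed this problem in PPAD and PLS, leaving polynomial time open.

**Theorem 7.** For rational input, such a choice can be found by a Las Vegas algorithm in expected time polynomial in the input length, with $d$ part of the input.

**Proof.** We may assume that no point is zero. By linear programming, deletion and positive rescaling, make each set a list of integer vectors with sum zero.

By matroid intersection, find a minimal subfamily $V_0,\dots,V_k$ with no linearly independent transversal. By Rado's theorem its span has dimension $k$, and by minimality $V_1,\dots,V_k$ have an independent transversal. Project injectively on $k$ coordinates. Fix $v_0\in V_0$, write $V_i=(v_{ih})_h$, and let $K$ bound the sizes of the lists.

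For a large integer $H$, consider the square system

$$z_0=2,\qquad z_{ih}=u_i+h,\qquad\prod_{i,h}z_{ih}^{\,v_{ih}}=z_0^{Hv_0},$$

where $1\le i\le k$ and the last expression stands for $k$ binomial equations.

Its mixed volume is positive. To see this, take an independent transversal $v_{ih_i}$. In the equation for $z_{ih}$, select the terms $u_i,h$ if $h=h_i$, and the terms $z_{ih},h$ otherwise. Together with the binomials, the selected edges are linearly independent.

Apply Theorem 1(i) with $2^{-b}\le1/(100K)$. If $|u_i|\ge2K$, every $\log|z_{ih}|$ equals $\log|u_i|+O(1)$. Otherwise all $|z_{ih}|\le4K$, and all but at most one are at least $1/4$. Since $\sum_hv_{ih}=0$, in both cases we can read off an index $h(i)$ with

$$\sum_hv_{ih}\log|z_{ih}|=-s_iv_{i,h(i)}+O\Big(\log(4K)\sum_h|v_{ih}|\Big),\qquad s_i\ge0.$$

Taking logarithms of moduli in the binomials shows that $-v_0$ is within $2^{\rm poly}/H$ of the cone generated by the $v_{i,h(i)}$. The exponent here does not depend on $H$. By Cramer's rule, this distance is either zero or at least $2^{-\rm poly}$. An $H$ with polynomially many digits forces it to be zero. The chosen points then have the origin in their convex hull, and the remaining colors are chosen arbitrarily. ∎

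By the known reductions (Sarkaria, 1992; Meunier et al., 2017), Tverberg partitions and centerpoints of rational point sets can therefore be found in expected polynomial time, with the dimension part of the input.

## Conclusions

For sparse systems of positive mixed volume, a random start and a suitable sequence of natural gradient paths reach exponentially small backward error in expected polynomial time. The start is available because the Fisher metric leaves no bottleneck in the space of cells. The paths are cheap because the degrees can be kept in balance for the equation being moved. The polynomial exponents are large, and no practical efficiency is claimed. A deterministic version remains open, and these results do not decide the plateau question for sigmoidal perceptrons with real weights.
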